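\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\usepackage{tikz}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand\diset[2]{\binom{#1}{#2}}
\newcommand\id{\mathrm{id}}
\newcommand\Tr{\mathrm{Tr}}
\newcommand\Int{\mathbf{Int}}
\newcommand\OG{\mathbf{OG}}
\newcommand\DCPO{\mathbf{DCPO}}
\newcommand\cC{\mathcal C}
\newcommand\cT{\mathcal T}
\newcommand\gD{\mathcal D}
\newcommand\gG{\mathcal G}
\newcommand\gH{\mathcal H}
\newcommand\gL{\mathcal L}

\title{An index calculus for open games with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	We give a short proof of Hedges' theorem that computable open games, which are the open games over the Int-construction on pointed directed-complete partial orders, form a compact closed category. Once wires are given names, sequential and simultaneous play become instances of a single commutative product, and the context faced by one factor is the product of everything else. One calculation shows that this product is associative, and it replaces the separate verifications of associativity, interchange and naturality.

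	The argument uses only the trace axioms and Mac Lane's coherence theorem. It shows that open games over any traced symmetric monoidal category, with reversed morphisms as contexts, form a symmetric monoidal category, which is compact closed whenever the base is.
\end{abstract}

\section{Introduction}

Game theory has two traditional ways of putting decisions together: they can be made one after another, or at the same time.
Nash equilibrium takes no notice of the difference.
It asks each player to hold the rest of the world fixed and respond optimally, whether the rest of the world moves earlier, later or simultaneously.

Compositional game theory \cite{GHWZ18} builds the difference into its foundations.
Open games are the morphisms of a monoidal category, with sequential play as composition and simultaneous play as tensor product, and each operation has its own rule for passing a \emph{context} from a composite game to its parts.
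Most of the labour in constructing the category goes into showing that the two rules are compatible.

Hedges \cite{Hed19} extended the theory to games with feedback.
His main result is that the category $\OG(\Int(\DCPO))$ of computable open games is compact closed.
Duals are easily carried over from $\Int(\DCPO)$, so the substance of the result is that these games form a symmetric monoidal category at all.
For this he axiomatises contexts, checks his axiom using the coherence theorem for traced categories, and then refers to the construction of a monoidal double category of games in \cite{Hed18}.
The most economical alternative that we know is due to Atkey et al.\ \cite{AGG21}.
They observe that a trace gives a costrength, turn a bimodule with a costrength into a commutative bimodule of predicates, combine this with a commutative Arrow to obtain a new Arrow, index it by strategies, and extract a monoidal category.
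Their framework also covers bases without a trace, which ours does not.

In this paper we show that in the presence of a trace there is only one rule, so that the question of compatibility does not arise.
If wires are identified by name instead of position, then composition, tensor product and all four operations on contexts are the same operation: put two boxes next to each other and join the wires whose names agree.
From this we obtain proposition \ref{prop:main}: for every traced symmetric monoidal category $\cC$, with the morphisms $Y \to X$ as the contexts for games $X \to Y$, the category $\OG(\cC)$ is symmetric monoidal, and it is compact closed if $\cC$ is.
Hedges' theorem is the case $\cC = \Int(\DCPO)$.
The proof assumes no earlier result about games.

The ingredients have their own histories.
Named wires are Penrose's abstract index notation \cite{Pen71}.
Kissinger \cite{Kis14} related this notation to traced categories, and our last step, reading off the monoidal axioms, follows the pattern of his theorem 5.3.
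Our product of games has the shape of the Nash product of selection relations \cite[proposition 14]{CGHR22} and of the tensor product in double glueing \cite{HS03}.
It is a kind of Leibniz rule, and Hellstr\"om \cite[section 4.2]{Hel12} has noted that index notation simplifies the product rules for derivatives on a PROP.
Contexts are treated as diagrams with a hole in \cite{BHZ23}.
What we add is the observation that, over a traced category, the Nash product on named wires accounts for the entire structure of open games.

Stripped of types, the whole argument is the following.

\begin{proposition}\label{prop:leibniz}
	Let $M$ be a commutative semigroup.
	The pairs $(g, P)$ with $g \in M$ and $P \subseteq M$ form a commutative semigroup under
	\[ (g, P)(h, Q) = (gh, \{ \kappa \mid \kappa h \in P \text{ and } \kappa g \in Q \}) \]
\end{proposition}

\begin{proof}
	The definition is symmetric in the two pairs.
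	The product $((g, P)(h, Q))(l, R)$ consists of $ghl$ and the set of $\kappa$ with $\kappa h l \in P$, $\kappa g l \in Q$ and $\kappa g h \in R$, which is symmetric in all three.
\end{proof}

Section \ref{sec:games} recalls the definitions, and sections \ref{sec:names} and \ref{sec:product} contain the proof.
Section \ref{sec:computable}, on which the proof does not depend, uses the same notation to recover the comparison with lenses and to work out the equilibria of players who observe each other's moves.

\section{Open games with feedback}\label{sec:games}

Let $\cC$ be a symmetric monoidal category with symmetry $\gamma$.
We suppress associators and unitors in formulas.
A \emph{trace} \cite{JSV96} is a family of functions $\Tr^U : \cC(X \otimes U, Y \otimes U) \to \cC(X, Y)$ satisfying
\begin{align*}
	\Tr^U((g \otimes \id) \circ f \circ (h \otimes \id)) &= g \circ \Tr^U(f) \circ h && \text{(tightening)} \\
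	\Tr^U((\id \otimes g) \circ f) &= \Tr^V(f \circ (\id \otimes g)) && \text{(sliding)} \\
	\Tr^I(f) = f, \qquad \Tr^{U \otimes V}(f) &= \Tr^U(\Tr^V(f)) && \text{(vanishing)} \\
	\Tr^U(g \otimes f) &= g \otimes \Tr^U(f) && \text{(superposing)} \\
	\Tr^U(\gamma_{U, U}) &= \id_U && \text{(yanking)}
\end{align*}

Three standard facts are needed to state Hedges' theorem.
The cartesian category $\DCPO$ of pointed directed-complete partial orders and Scott-continuous maps is traced, using least fixpoints \cite{Has97}.
Every traced symmetric monoidal category $\cT$ gives a compact closed category $\Int(\cT)$, whose objects are pairs $\diset X S$ and whose morphisms $\diset X S \to \diset Y R$ are the morphisms $X \otimes R \to Y \otimes S$ of $\cT$ \cite{JSV96}.
Every compact closed category has a canonical trace \cite{JSV96}.

From now on $\cC$ is traced.
The following definitions are those of \cite[section 9]{Hed19} for this case.

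\begin{definition}
	An \emph{open game} $\gG : X \to Y$ over $\cC$ has a set $\Sigma_\gG$ of strategy profiles, a label $\gG_\sigma : X \to Y$ in $\cC$ for each profile $\sigma$, and a winning condition $|\gG| \subseteq \Sigma_\gG \times \cC(Y, X)$.
	We call $\kappa : Y \to X$ a \emph{context}, and write $|\gG|^\sigma_\kappa$ when $\sigma$ wins against $\kappa$.
\end{definition}

Two games are identified if some bijection of profiles preserves the labels and the winning condition.
(To avoid questions of size, sets of profiles may be drawn from a fixed universe.)
A morphism $f$ of $\cC$ gives a \emph{zero-player game}, also written $f$, whose only profile is labelled $f$ and wins against every context.

The \emph{sequential composite} of $\gG : X \to Y$ and $\gH : Y \to Z$ has profiles $\Sigma_\gG \times \Sigma_\gH$, labels $\gH_\tau \circ \gG_\sigma$ and winning condition
\begin{equation}\label{eq:seq}
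	|\gH \circ \gG|^{\sigma, \tau}_\kappa \iff |\gG|^\sigma_{\kappa \circ \gH_\tau} \wedge |\gH|^\tau_{\gG_\sigma \circ \kappa}
\end{equation}
The \emph{simultaneous composite} of $\gG : X \to Y$ and $\gH : X' \to Y'$ has profiles $\Sigma_\gG \times \Sigma_\gH$, labels $\gG_\sigma \otimes \gH_\tau$ and winning condition
\begin{equation}\label{eq:par}
	|\gG \otimes \gH|^{\sigma, \tau}_\kappa \iff |\gG|^\sigma_{\gH_\tau / \kappa} \wedge |\gH|^\tau_{\gG_\sigma \setminus \kappa}
\end{equation}
Here $\kappa : Y \otimes Y' \to X \otimes X'$, and $h / \kappa : Y \to X$ feeds the output $X'$ of $\kappa$ to $h : X' \to Y'$ and the output of $h$ back to $\kappa$.
The operation $\setminus$ does the same on the other side:
\[ h / \kappa = \Tr^{Y' \otimes X'}((\id_X \otimes \gamma_{X', Y'}) \circ (\kappa \otimes h)) \qquad\qquad g \setminus \kappa = g / (\gamma \circ \kappa \circ \gamma) \]
Both composites respect bijections of profiles.

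\section{Naming wires}\label{sec:names}

This section sets up index notation in $\cC$.
It is standard material and does not involve games, but the proofs are short enough to give.

Take infinitely many \emph{names} of each type, a type being an object of $\cC$.
An \emph{arrangement} of a finite set of names is a bracketed list containing each of them once.
Its type is the corresponding tensor product, with empty brackets standing for $I$.
By Mac Lane's coherence theorem \cite[chapter XI]{Mac98}, all ways of passing between two arrangements of the same set by associators, unitors and symmetries give the same \emph{canonical} isomorphism.
Distinct symbols $a, a', b, \ldots$ will denote arrangements of disjoint sets, and $\tilde a$ a rearrangement of $a$.

If $a$ and $b$ have types $X$ and $Y$, a morphism $f : X \to Y$ gives a \emph{box} $f_a^b$, with inputs the names in $a$ and outputs the names in $b$.
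Boxes do not remember the arrangements: for canonical $\theta : a \to \tilde a$ and $\theta' : b \to \tilde b$ we identify
\begin{equation}\label{eq:box}
	f_a^b = (\theta' \circ f \circ \theta^{-1})_{\tilde a}^{\tilde b}
\end{equation}
For fixed $a$ and $b$, the map $f \mapsto f_a^b$ is thus a bijection from $\cC(X, Y)$ to the boxes with those inputs and outputs.
When $b$ is a renamed copy of $a$ we write $\delta_a^b$ for $\id_a^b$.

A family of boxes is \emph{compatible} if no two members have a common input or a common output.
For compatible $f$ and $g$, let $M$ be the set of \emph{shared} names, those that are an output of one and an input of the other.
We define the \emph{product}
\[ fg = \Tr^M(f \otimes g) \]
where $M$ is first moved to the right of both domain and codomain, in the same arrangement.
The arrangement of $M$ does not matter by sliding, nor does that of the other names by tightening.
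The unshared names are the inputs and outputs of $fg$, so a compatible family stays compatible when two members are replaced by their product.

\begin{proposition}\label{prop:boxes}
	The product is commutative and associative on compatible families.
	If the names in $b$ do not occur in $f$, then multiplying $f$ by $\delta_a^b$ renames outputs $a$ to $b$, and multiplying it by $\delta_b^a$ renames inputs $a$ to $b$.
	Moreover
	\begin{align}
		(h \circ g)_a^c &= g_a^b \, h_b^c & (g \otimes h)_{aa'}^{bb'} &= g_a^b \, h_{a'}^{b'} \label{eq:dict1} \\
		(h / \kappa)_b^a &= \kappa_{bb'}^{aa'} \, h_{a'}^{b'} & (g \setminus \kappa)_{b'}^{a'} &= \kappa_{bb'}^{aa'} \, g_a^b \label{eq:dict2}
	\end{align}
\end{proposition}

\begin{proof}
	Commutativity is naturality of $\gamma$.
	For compatible $f, g, h$, let $M$ be the names shared by $f$ and $g$, and $N$ those shared by $fg$ and $h$.
	No name in $M$ occurs in $h$, so superposing and vanishing give
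	\[ (fg)h = \Tr^N(h \otimes \Tr^M(f \otimes g)) = \Tr^{N \cup M}(h \otimes f \otimes g) \]
	with rearrangements passing through the inner trace by tightening.
	As $N \cup M$ is the set of all names occurring twice, the result is symmetric in $f, g, h$.
	This proves associativity.

	For $f : X \to W \otimes Y$ and $h : Y \to Z$ sharing just the names of $Y$, naturality of $\gamma$ followed by tightening, superposing and yanking shows that the product is
	\[ \Tr^Y((\id_W \otimes h \otimes \id_Y) \circ (\id_W \otimes \gamma_{Y, Y}) \circ (f \otimes \id_Y)) = (\id_W \otimes h) \circ f \]
	Taking $h = \id$ gives the renaming of outputs, and the mirror-image calculation gives that of inputs.
	Taking $W = I$ gives the first equation of \eqref{eq:dict1}.
	The second is vanishing for $I$, and \eqref{eq:dict2} restates the definitions of $/$ and $\setminus$.
\end{proof}

\section{Multiplying open games}\label{sec:product}

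A \emph{named game} is defined like an open game, except that its labels are boxes with given inputs and outputs, and its contexts are the boxes with inputs and outputs exchanged.
An open game $\gG : X \to Y$ gives a named game $\gG_a^b$, with labels $(\gG_\sigma)_a^b$, in which $\sigma$ wins against $\kappa_b^a$ iff $|\gG|^\sigma_\kappa$.
For fixed $a$ and $b$ this is again a bijection.

\begin{definition}
	The \emph{product} $\gG\gH$ of two compatible named games has profiles $\Sigma_\gG \times \Sigma_\gH$, labels $\gG_\sigma \gH_\tau$ and winning condition
	\begin{equation}\label{eq:product}
		|\gG\gH|^{\sigma, \tau}_\kappa \iff |\gG|^\sigma_{\kappa \gH_\tau} \wedge |\gH|^\tau_{\kappa \gG_\sigma}
	\end{equation}
\end{definition}

To see that this is well typed, note that every name appearing in $\kappa$, $\gG_\sigma$ or $\gH_\tau$ is an input of exactly one of them and an output of exactly one other:
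\begin{center} \begin{tikzpicture}
	\node (g) [rectangle, minimum size=.8cm, draw] at (0, 0) {$\gG_\sigma$};
	\node (h) [rectangle, minimum size=.8cm, draw] at (3, 0) {$\gH_\tau$};
	\node (k) [rectangle, minimum size=.8cm, draw] at (1.5, 1.6) {$\kappa$};
	\draw [<->] (g) to (h); \draw [<->] (g) to (k); \draw [<->] (h) to (k);
\end{tikzpicture} \end{center}
So the three boxes are compatible, and the product of any two is a context for the third.

\begin{proposition}\label{prop:games}
	The product of named games is commutative and associative on compatible families, and the zero-player games $\delta$ act by renaming as in proposition \ref{prop:boxes}.
	Moreover
	\begin{equation}\label{eq:dict3}
		(\gH \circ \gG)_a^c = \gG_a^b \, \gH_b^c \qquad\qquad (\gG \otimes \gH)_{aa'}^{bb'} = \gG_a^b \, \gH_{a'}^{b'}
	\end{equation}
\end{proposition}

\begin{proof}
	In each case the profiles correspond by the evident bijection and the labels agree by proposition \ref{prop:boxes}, so only the winning conditions are at issue.
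	Commutativity is visible in \eqref{eq:product}.
	Associativity is the calculation of proposition \ref{prop:leibniz}: if $\sigma, \tau, \rho$ have labels $g, h, l$ and $\kappa$ is a context for the triple product, then $\kappa, g, h, l$ are compatible and
	\[ |(\gG\gH)\gL|^{\sigma, \tau, \rho}_\kappa \iff |\gG|^\sigma_{\kappa h l} \wedge |\gH|^\tau_{\kappa g l} \wedge |\gL|^\rho_{\kappa g h} \iff |\gG(\gH\gL)|^{\sigma, \tau, \rho}_\kappa \]
	Since a zero-player game always wins, $\sigma$ wins $\gG\delta$ against $\kappa$ iff it wins $\gG$ against $\kappa\delta$, which is $\kappa$ with the renaming undone.
	So $\gG\delta$ is $\gG$ renamed.

	Finally, \eqref{eq:dict1} gives $\kappa_c^a \, h_b^c = (\kappa \circ h)_b^a$ and $\kappa_c^a \, g_a^b = (g \circ \kappa)_c^b$, so for $\gG_a^b \, \gH_b^c$ condition \eqref{eq:product} is \eqref{eq:seq}.
	For $\gG_a^b \, \gH_{a'}^{b'}$ it is \eqref{eq:par}, by \eqref{eq:dict2}.
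\end{proof}

The main result can now be read off.

\begin{proposition}\label{prop:main}
	Let $\cC$ be a traced symmetric monoidal category.
	Under sequential and simultaneous composition, open games over $\cC$ form a symmetric monoidal category $\OG(\cC)$, and zero-player games give a faithful, identity-on-objects, strict symmetric monoidal functor $\cC \to \OG(\cC)$.
	If $\cC$ is compact closed then so is $\OG(\cC)$, with the same duals and with zero-player units and counits.
	In particular, $\OG(\Int(\DCPO))$ is compact closed.
\end{proposition}

\begin{proof}
	We take the identities, associators, unitors and symmetries of $\cC$, as zero-player games.
	An equation between games can be checked after naming the wires, where proposition \ref{prop:games} applies.

	Both $(\gL \circ \gH) \circ \gG$ and $\gL \circ (\gH \circ \gG)$ become $\gG_a^b \, \gH_b^c \, \gL_c^d$.
	The identity laws become $\delta_a^b \, \gG_b^c = \gG_a^c = \gG_a^d \, \delta_d^c$.
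	Both $(\gH \otimes \gH') \circ (\gG \otimes \gG')$ and $(\gH \circ \gG) \otimes (\gH' \circ \gG')$ become
	\[ \gG_a^b \, \gH_b^c \, (\gG')_{a'}^{b'} \, (\gH')_{b'}^{c'} \]

	Naturality of an associator, unitor or symmetry $\theta$ is an equation $\theta \circ T = \tilde T \circ \theta$, where $T$ and $\tilde T$ are two arrangements of a tensor product of games $\gG_i$.
	Name the input and output of $\gG_i$ by $a_i$ and $b_i$, and let $a, b$ arrange these names as in $T$ and $\tilde a, \tilde b$ as in $\tilde T$.
	By \eqref{eq:box} the box of $\theta$ is a $\delta$, so
	\[ (\theta \circ T)_a^{\tilde b} = T_a^d \, \delta_d^b = T_a^b = \prod_i (\gG_i)_{a_i}^{b_i} = \tilde T_{\tilde a}^{\tilde b} = \delta_a^c \, \tilde T_{\tilde c}^{\tilde b} = (\tilde T \circ \theta)_a^{\tilde b} \]
	(For a unitor, the factor $\id_I$ is a $\delta$ with no names, and has no effect.)

	What remains is $\id \otimes \id = \id$, the invertibility of the structure maps, $\gamma \circ \gamma = \id$, the pentagon, triangle and hexagon, and in the compact closed case the two equations relating each unit to its counit.
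	These mention only zero-player games.
	By \eqref{eq:seq} and \eqref{eq:par} the passage from morphisms to zero-player games preserves $\circ$ and $\otimes$, so they hold because they hold in $\cC$.
	(For duals this is the transport argument of \cite{Hed19}.)
	The same passage is therefore a strict symmetric monoidal functor, and it is faithful because a zero-player game determines its label.
\end{proof}

Iterating \eqref{eq:product} also gives the winning condition of any compatible family in closed form.
If $\sigma_j$ has label $g_j$, then
\begin{equation}\label{eq:many}
	|\gG_1 \cdots \gG_n|^{\sigma_1, \ldots, \sigma_n}_\kappa \iff \bigwedge_{i = 1}^n |\gG_i|^{\sigma_i}_{\kappa_i} \qquad \text{where } \kappa_i = \kappa \prod_{j \neq i} g_j
\end{equation}

\section{Computing with open games}\label{sec:computable}

Let $\cT$ be a traced cartesian category.
The trace of $\langle p, q \rangle : X \times U \to Y \times U$ is $x \mapsto p(x, w(x))$, for a morphism $w$ satisfying $w(x) = q(x, w(x))$ \cite{Has97}.
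In $\DCPO$ it is the least solution.
The tensor product and trace of $\Int(\cT)$ are computed by the product and trace of $\cT$.
So a name of type $\diset X S$ carries one variable in each direction, a box is a system of equations $(y, s) = f(x, r)$, and boxes are multiplied by pooling their equations and solving for the shared variables.

This gives a quick way to see the comparison with lenses of \cite[sections 8 and 10]{Hed19}.
A \emph{lens} $\diset X S \to \diset Y R$ is a pair $v : X \to Y$, $u : X \times R \to S$, which we send to the system $y = v(x)$, $s = u(x, r)$.
A \emph{lens context} is a pair $h : 1 \to X$, $k : Y \to R$, which we send to the system $x = h$, $r = k(y)$.

\begin{proposition}
	For traced cartesian $\cT$, this is an identity-on-objects strict symmetric monoidal functor from lenses in $\cT$ to $\Int(\cT)$.
	The translation of contexts commutes with $\otimes$, with composition by lenses on either side, and with $/$.
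\end{proposition}

\begin{proof}
	On both sides, tensor products juxtapose equations, and identities and structure maps rearrange variables.
	Composition and $/$ lead respectively to the systems
	\begin{gather*}
		y = v(x), \quad z = v'(y), \quad r = u'(y, q), \quad s = u(x, r) \\
		(x_1, x_2) = h, \quad y_2 = v(x_2), \quad (r_2, r_1) = k(y_1, y_2), \quad s_2 = u(x_2, r_2)
	\end{gather*}
	No variable is used before the equation defining it, so each system has a unique solution, found by substitution.
	The first gives $z = v'(v(x))$ and $s = u(x, u'(v(x), q))$, which is the definition of lens composition.
	The second gives $x_1 = h_1$ and $r_1 = k(y_1, v(h_2))_2$, which is the definition of $/$ on lens contexts.
	Composition with a context is a special case of the first system, since $x = h$, $r = k(y)$ is itself a lens $\diset Y R \to \diset X S$.
\end{proof}

For a worked example we take $\cT = \DCPO$.
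Fix a domain $R$ of payoffs with a preference preorder, unrelated to its information order, and let $\arg\max(k)$ be the set of $t$ for which $k(t)$ is at least as good as every value of $k$.
Following \cite{Hed19}, the \emph{decision} $\gD_i : \diset{X_i}{1} \to \diset{Y_i}{R}$ has as profiles the continuous maps $\sigma_i : X_i \to Y_i$, with label $y_i = \sigma_i(x_i)$.
A context is a pair $h : Y_i \to X_i$, $k : Y_i \to R$, and $\sigma_i$ wins against it iff the least fixpoint $\mu t . \sigma_i(h(t))$ lies in $\arg\max(k)$.

A context $\kappa$ for $\gD_1 \otimes \cdots \otimes \gD_n$ is a system $x_i = o_i(y)$, $r_i = U_i(y)$, in which every observation and payoff may depend continuously on all of the moves $y = (y_1, \ldots, y_n)$.
Write $y(\sigma)$ for the least solution of the equations $y_i = \sigma_i(o_i(y))$.

\begin{proposition}
	A profile $\sigma$ wins $\gD_1 \otimes \cdots \otimes \gD_n$ against $\kappa$ iff it is a Nash equilibrium of the normal-form game with strategy sets $\DCPO(X_i, Y_i)$ and payoffs $U_i(y(\sigma))$, meaning that each player's payoff is at least as good as after any unilateral deviation.
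\end{proposition}

\begin{proof}
	We use Beki\'c's lemma \cite{Bek84}: the least solution of a continuous system can be found by solving for some variables with the rest as parameters, substituting, and solving for the rest.
	Fix $i$, and let $z(t)$ be the least solution of the other players' equations when $y_i = t$.
	By \eqref{eq:many}, player $i$ faces $h(t) = o_i(t, z(t))$ and $k(t) = U_i(t, z(t))$, neither of which depends on $\sigma_i$.
	We have $y(\sigma) = (t_0, z(t_0))$ for $t_0 = \mu t . \sigma_i(h(t))$, so her payoff is $k(t_0)$.
	As $\sigma_i$ varies, $t_0$ ranges over all of $Y_i$, since constant strategies are available.
	Hence $\sigma_i$ is a best response iff $t_0 \in \arg\max(k)$.
\end{proof}

The version of matching pennies in \cite{Hed19} has $n = 2$, with $o_1(y) = y_2$ and $o_2(y) = y_1$ on the flat domain of heads and tails.
The first player wants the coins to agree, the second wants them to differ, and both would rather lose than have either move undefined.
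If the first player copies and the second plays a constant total move, then the first gets her best payoff and the second can reach only outcomes $(t, t)$, so this is an equilibrium.
If the first copies and the second negates, then $y(\sigma) = (\bot, \bot)$, and either player gains by committing to heads.

\end{document}
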